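# Replaying the Choice: Minimax Correction of Self-Selection in Opt-In A/B Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

When participants pick their own arm of an A/B test, hidden preferences confound the comparison. We study how far this bias can be removed when each arm comes in many randomly drawn versions, as it does on a platform that runs other randomized tests at the same time. We assume bounded outcomes, stable preferences, and no direct effect of bonuses or questions on outcomes. The dependence between preferences and outcomes is unrestricted. Each participant chooses between one version of each arm, and the choice is then replayed against fresh rivals. This takes at most one extra question per participant on average. For every population, its worst-case error is within a universal constant of the best among all mechanisms that leave participants no worse off than their first choice, including mechanisms that observe every preference. Without payments, no such mechanism has worst-case mean squared error below $(1-o(1))\log n/(4n)$ for outcomes in $[0,1]$. Under additive logit or probit utilities with a bounded systematic gap, a variant with more questions attains this value once the number of concurrent tests is much larger than $\log n$. Finally, under a linear overlap condition, we determine the minimax rate when each participant ranks at most $Q$ options.

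## 1 INTRODUCTION

An A/B test estimates the average treatment effect (ATE) by deciding who receives a feature. For sensitive features, a platform often has to leave that decision to its users. Those who opt in tend to expect a benefit, and adjusting for recorded covariates need not remove the resulting bias ([Milli et al., 2022]).

[Li et al., 2026] model this behavior with logit or probit utilities whose unobserved shocks also affect the outcome. They show how personalized bonuses reduce the variance and shorten the identified set. Their confidence interval still contains a bias term that does not vanish with the sample size and that depends on a sensitivity parameter. [Chavez, 2026] finds the shortest intervals that fixed encouragement designs can guarantee with a large budget, and these also stay wide when some participants cannot be moved. Other remedies impose a linear outcome model ([Zhao et al., 2024]), or elicit willingness to pay and randomize prices over the range of valuations ([Chassang et al., 2012], [Berry et al., 2020]).

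Platforms have another resource: they run many routine randomized tests at once ([Tang et al., 2010]). The two arms of the opt-in test can therefore be shown with independently drawn settings of the other tests. These settings act as a random incentive that costs no money, in the spirit of linking decisions ([Jackson and Sonnenschein, 2007]). However, their value to the participant is hidden, and they may affect the outcome. This leads to our first question:

*How accurately can the ATE be estimated if participants keep their choice of arm and their preferences may be related to their outcomes in any way?*

We answer it with a **replay mechanism**. The chosen option is compared with fresh versions of the other arm until it wins again. The number of comparisons is an unbiased estimate of the hidden inverse propensity. This counting device is the geometric resampling of [Neu and Bartók, 2016], and asking respondents about their own chance of selection goes back to [Politz and Simmons, 1949].

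Our first result is that replay is **optimal for every population**, up to a universal constant, among all voluntary mechanisms. It needs no choice model, sensitivity parameter or tuning, and it gives finite-sample confidence intervals. The optimal error is the weak-overlap quantity found by [Ma et al., 2022] for a fixed, unconfounded design with known propensities (see also [Khan and Tamer, 2010]). We show that it remains attainable when the confounders and propensities are hidden, and that no voluntary redesign improves it by more than a constant. It is then natural to ask:

*If nobody is paid, how much accuracy does the right to choose cost?*

For outcomes in $[0,1]$, a forced trial has worst-case mean squared error (MSE) asymptotic to $1/n$. We prove that the cost is asymptotically **at least a factor $(\log n)/4$** in every population. It is exactly this factor when the logit or probit utilities of [Li et al., 2026] are added across $d\gg\log n$ concurrent tests.

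Replay asks few questions on average, but it occasionally asks many. Our last result gives the minimax rate under a hard limit on the options shown. Its proof adapts the polynomial approximation and moment matching method of [Wu and Yang, 2019].

The results are theoretical. They rely on two additions to the setting of [Li et al., 2026], namely versions and follow-up questions. With a single version per arm, our bounds reduce to the usual partial identification.

## 2 PROBLEM FORMULATION

### 2.1 Self-selection among Versions

Arm $w\in\{0,1\}$ has a pool of versions with a distribution $\lambda_w$ that the experimenter can sample. A *bundle* is a pair $(w,z)$ of an arm and a version. Participants have i.i.d. types $\theta_1,\dots,\theta_n$ from a population $\Pi$. A type contains all observed and hidden traits and determines utilities $U_w(z)=U_w(\theta,z)$. All functions are jointly measurable.

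At bonus $p$, a participant ranks bundles by $U_w(z)+wp$, with ties between arms resolved in favor of control. A negative $p$ represents a bonus for control. We say that a bundle *beats* a bundle of the other arm if it ranks higher. Preferences stay fixed while the participant is questioned.

### 2.2 Data Generating Process

Each participant consumes one bundle $(w,z)$ and produces an outcome $Y\in[0,1]$. Given everything else, the law of $Y$ depends only on $(\theta,w,z)$, and its mean is $y_w(\theta,z)$. Thus bonuses, questions and unconsumed options have no direct effect. The outcome law is otherwise arbitrary. The target is

$$\tau=\mu_1-\mu_0,\qquad \mu_w=\mathbb E_{\theta\sim\Pi,\,Z\sim\lambda_w}[y_w(\theta,Z)].$$

This is the effect that a forced trial with randomly drawn versions would measure.

### 2.3 Voluntary Mechanisms

Each participant is shown an *opening pair* $(0,Z_0),(1,Z_1)$, where $Z_w\sim\lambda_w$ are drawn independently of each other, the type and the past. The experimenter posts a bonus in $[-L,L]$. The case $L=0$ means no payments.

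A mechanism is **voluntary** if the consumed bundle always ranks at least as high as both members of the opening pair at the posted bonus. It may personalize bonuses, adapt to past data, offer further versions and use lotteries. We even allow it to know $\Pi$ and observe every $\theta_i$. Define

$$\mathcal R_n(\Pi)=\inf_{\text{voluntary mechanism},\ \hat\tau}\ \ \sup_{\text{outcome laws}}\ \big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}.$$

The mechanisms that we construct observe only pairwise choices and outcomes.

## 3 OPTIMAL REPLAY MECHANISM

### 3.1 Estimator

Let $p_1=L$ and $p_0=-L$. The **hidden propensity** of a bundle is

$$e_w(\theta,z)=\mathbb P_{Z'\sim\lambda_{1-w}}\big((w,z)\text{ beats }(1-w,Z')\text{ at bonus }p_w\big).$$

We write $e_w$ for the random variable $e_w(\theta,Z_w)$.

To estimate $\mu_w$, post $p_w$ and let the participant choose from the opening pair. If they choose the other arm, set $N=0$. Otherwise, ask them to compare $(w,Z_w)$ with fresh independent versions of the other arm. Let $N$ be the number of comparisons up to and including its first win. In either case they consume their original choice.

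**Lemma 3.1.** *Conditionally on $(\theta,Z_w)$, for every integer $t\ge0$,*

$$\mathbb E[N\wedge t]=1-(1-e_w)^t,\qquad \mathbb E[(N\wedge t)Y]=\big(1-(1-e_w)^t\big)\,y_w(\theta,Z_w).$$

*Under the same conditioning, $\mathbb E N=\mathbf 1\{e_w>0\}$ and $\mathbb E N^2\le 2/e_w$.*

In particular, $NY$ is unbiased for $\mu_w$ whenever $e_w>0$ almost surely. Its variance may be infinite. We therefore truncate at an order statistic of an independent sample, as in [Lugosi and Mendelson, 2021].

**Algorithm 1 (Replay).** Let $m=\lfloor n/4\rfloor$. For each $w\in\{0,1\}$:

1. Run the procedure above on $m$ new participants. Let $\hat T$ be their largest count.
2. Run it on $m$ further participants and compute $\hat\mu_w=\frac12+\frac1m\sum_i(N_i\wedge\hat T)(Y_i-\frac12)$.

Return $\hat\tau=\hat\mu_1-\hat\mu_0$.

### 3.2 Optimality for Every Population

Define $\rho_n=\rho_{0,n}+\rho_{1,n}$, where

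$$\rho_{w,n}=\inf_{x>0}\left\{\mathbb P(e_w<x)+\sqrt{\frac1n\,\mathbb E\frac{\mathbf 1\{e_w\ge x\}}{e_w}}\right\}.$$

The first term is the mass of bundles chosen too rarely to be useful. The second is the sampling error from reweighting the rest.

**Theorem 3.2.** *For every population, outcome law, $L\ge0$ and $n\ge8$, Algorithm 1 asks at most one extra question per participant in expectation and satisfies*

$$\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}\le5\rho_n.$$

*For every $\alpha\in(0,1)$, its data also give a confidence interval with coverage at least $1-\alpha$ and expected length at most $C\log(8/\alpha)\rho_n$, where $C$ is universal.*

**Theorem 3.3.** *For every population, $L\ge0$ and $n\ge1$,*

$$\mathcal R_n(\Pi)\ge\rho_n/100.$$

*Under any voluntary mechanism, an interval with 95% coverage for all outcome laws has expected length at least $\rho_n/100$ for some outcome law.*

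Thus observing every confounder, personalizing every bonus and redesigning every menu together improve on replay by at most a constant factor. The lower bound imposes no total budget. If total offers are limited to $nb$ with $8L/n\le b<L$, running Algorithm 1 on $\lfloor nb/L\rfloor$ participants multiplies its error bound by at most $\sqrt{2L/b}$.

The next result shows what a bonus buys when logit shocks are attached to versions.

**Corollary 3.4.** *Consider the populations in which, given $\theta$, each $U_w(Z_w)-V_w(\theta)$ is standard Gumbel, with $|V_1-V_0|\le\Gamma$. Let $\eta=1/(1+\exp(\Gamma-L))$. Over these populations and all outcome laws, the minimax root MSE of voluntary mechanisms has order*

$$n^{-\eta}\ \text{ if }\eta<\tfrac12,\qquad \sqrt{\log n/n}\ \text{ if }\eta=\tfrac12,\qquad n^{-1/2}\ \text{ if }\eta>\tfrac12.$$

Here $\eta$ is the probability that the most reluctant type chooses the subsidized arm. Below one half, **this choice probability is the rate exponent**.

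### 3.3 Truthful Answers

Follow-up answers do not affect what is consumed, so lying gains nothing. Truthfulness can be made strictly optimal by implementing a random answer ([Azrieli et al., 2018]).

Draw in advance a sequence of versions from each arm. Secretly set aside a random fraction $\delta\in(0,1)$ of participants. For each of them, select one position in one of the two sequences, giving every position positive probability. Implement their choice between their first pick and that bundle, adding the question at the end if it was not asked.

The bundles that a participant could obtain then do not depend on their answers, and truthful answers always secure the best one. Misreporting a strict preference loses utility with positive probability. The mechanism remains voluntary. Discarding the participants who were set aside multiplies the sample size by $1-\delta$.

## 4 CONCURRENT TESTS IN PLACE OF PAYMENTS

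From now on $L=0$. We begin with a limit that holds for all preferences.

**Theorem 4.1.** *Uniformly over all version pools and populations,*

$$\mathcal R_n(\Pi)^2\ge(1-o(1))\frac{\log n}{4n}.$$

Concurrent tests attain this limit. Let both pools be uniform on $\{0,1\}^d$, the settings of $d$ routine tests, and suppose that

$$U_w(z)=wv_0+\sum_{l=1}^d z_lv_l.$$

The valuations $v_0,\dots,v_d$ are hidden and are never redrawn. Both arms of the opt-in test are always offered, but there is no such guarantee for the routine tests. Outcomes may involve arbitrary interactions among all the tests.

**Assumption 4.2.** *There are constants $\kappa\in(0,1]$ and $K\ge1$ such that $\mathbb E\exp(\kappa|v_0|)\le K$ and*

$$\mathbb P\big(\#\{l\ge1:|v_l|\ge1\}<\kappa d\big)\le K\exp(-\kappa d).$$

This holds when each test follows the logit or probit model. Indeed, let $v_l=g_l+\epsilon_l$, where $|g_0|\le\Gamma$ and the $\epsilon_l$ are i.i.d. standard logistic or $N(0,2)$, independent of $(g_0,\dots,g_d)$. By symmetry and unimodality, $\mathbb P(|v_l|\ge1\mid g)\ge\mathbb P(|\epsilon_l|\ge1)>0.47$. Hoeffding's inequality then gives the assumption with $\kappa=1/10$ and $K=K(\Gamma)$.

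**Algorithm 2 (Repeated replay).** Fix $k\ge1$ and let $T=\lceil\sqrt n\rceil$. Replay every participant's choice in $k$ independent rounds. Stop each round at the first win or after $T$ comparisons. Let $\Omega_i$ be the average length of the rounds and $W_i$ the chosen arm. Return

$$\hat\tau=\frac1n\sum_{i=1}^n(2W_i-1)\,\Omega_i\,(Y_i-\tfrac12).\tag{1}$$

**Theorem 4.3.** *Under Assumption 4.2 there is $C=C(\kappa,K)$ with the following property. If $n\ge2$ and $d\ge C\log n$, Algorithm 2 asks at most $2k$ extra questions per participant in expectation, and for every outcome law*

$$\mathbb E(\hat\tau-\tau)^2\le\Big(1+\frac1k\Big)\Big(1+C\sqrt{\frac{\log n}{d}}\Big)\frac{\log n}{4n}+\frac Cn.$$

*Consequently, if $d/\log n\to\infty$ with $\kappa,K$ fixed, then*

$$\mathcal R_n(\Pi)^2=(1+o(1))\frac{\log n}{4n}.$$

*For every $d$ and every population on these pools, $\mathcal R_n(\Pi)\ge2^{-d}/100$.*

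The last statement shows that order $\log n$ concurrent tests are also necessary for an MSE of order $\log n/n$. The algorithm uses neither the shock distribution nor the utility gaps.

## 5 LIMITING THE BURDEN ON PARTICIPANTS

A **$Q$-mechanism** is a voluntary mechanism that learns about a participant's preferences only through their ranking of at most $Q$ bundles. These may be selected adaptively, and they include the opening pair and the consumed bundle.

Let each pool be uniform on $D\ge n$ versions. For $A\ge2$, let $\mathcal C_n(A)$ contain the populations that satisfy the linear overlap condition

$$\mathbb P(e_w\le x)\le Ax\qquad\text{for all }x\ge1/n,\ w\in\{0,1\}.$$

By Lemma B.1, this class contains the populations of Assumption 4.2 when $d\ge C\log n$, with $A=A(\kappa,K)$.

**Theorem 5.1.** *For all sufficiently large $n$ and every $Q\ge2$, the minimax root MSE of $Q$-mechanisms over $\mathcal C_n(A)$ and all outcome laws is, up to constants depending only on $A$,*

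$$\sqrt{\frac{\log n}{n}}+\frac1{Q\,\min\{Q,\ \log(2+n/Q^2)\}}.$$

With only the opening pair, the error stays bounded away from zero. It falls as $Q^{-2}$ until $Q$ reaches order $\log n$, and more slowly afterwards. The lower bound is a worst case over the class, and its proof uses nonadditive utilities.

## 6 CONCLUSION

When arms have randomly drawn versions, replaying a participant's choice measures the selection that produced it. For bounded outcomes, this is minimax optimal up to a constant in every population. Under Assumption 4.2 and with enough concurrent tests, an unpaid opt-in experiment loses a factor asymptotic to $(\log n)/4$ against a forced trial. The main behavioral requirement is that preferences remain stable across repeated comparisons, which a field experiment could test.

# Supplementary Materials

## A Necessary Tools

**Fact A.1 (Le Cam's two-point bound).** Suppose two laws of the data have Kullback–Leibler divergence at most $1/2$ and their targets differ by $\Delta$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator then has MSE at least $\Delta^2/8$ under one of them. Every interval with 95% coverage under both has expected length at least $0.4\Delta$.

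Suppose the laws differ only in that $Y_i$, given everything observed before it, is Bernoulli$(\frac12+\delta_i)$ under the first and Bernoulli$(\frac12)$ under the second. By the chain rule, the divergence is at most $4\sum_i\mathbb E\delta_i^2$, with expectations under the first law.

**Fact A.2 (van Trees inequality, [Gill and Levit, 1995]).** Consider a smooth model indexed by $t\in[-t_0,t_0]$ with Fisher information at most $I$. Every estimator of $\beta t$ has worst-case MSE at least $\beta^2/(I+\pi^2/t_0^2)$.

**Fact A.3 (Empirical Bernstein bound, [Maurer and Pontil, 2009]).** Let $G_1,\dots,G_m$ be i.i.d. in $[0,t]$, with $m\ge2$, sample mean $\bar G$ and unbiased sample variance $s^2$. With probability at least $1-\delta$,

$$\mathbb EG_1\ge\ell_\delta(G):=\bar G-\sqrt{\frac{2s^2\log(2/\delta)}m}-\frac{7t\log(2/\delta)}{3(m-1)}.$$

**Fact A.4 (Legendre kernel).** Let $P_i$ be the Legendre polynomials and set

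$$k_M(u)=(M+1)^{-2}\sum_{i=0}^M(2i+1)P_i(1-2u).$$

Since $|P_i|\le1$ on $[-1,1]$, we have $|k_M|\le1$ on $[0,1]$. By orthogonality, $\int_0^1q\,k_M=q(0)/(M+1)^2$ for every polynomial $q$ of degree at most $M$.

## B Proof of Theoretical Results

### B.1 Proof of Lemma 3.1

Condition on $(\theta,Z_w)$ and write $e=e_w$. If $e=0$, then $N=0$ almost surely. Otherwise arm $w$ is chosen with probability $e$. Given that choice, $N$ is geometric with parameter $e$ and is independent of $Y$, whose mean is $y_w(\theta,Z_w)$. Hence $\mathbb P(N\ge j)=e(1-e)^{j-1}$ for $j\ge1$. Summing over $j$ gives the first three identities. Finally, $\mathbb EN^2=e\cdot(2-e)/e^2\le2/e$. □

### B.2 Proof of Theorem 3.2

The number of questions follows from Lemma 3.1. Fix $w$ and write $e=e_w$, $r=\rho_{w,m}$ and $S_j=\mathbb P(N\ge j)$. Define

$$b(t)=\mathbb E(1-e)^t=\mathbb P(e=0)+\sum_{j>t}S_j,\qquad v(t)=\mathbb E(N\wedge t)^2=\sum_{j\le t}(2j-1)S_j.$$

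Given $\hat T$, Lemma 3.1 bounds the bias of $\hat\mu_w$ by $b(\hat T)/2$. Its variance is at most $v(\hat T)/(4m)$.

**Step 1: A deterministic cutoff.** Let $T=\#\{j\ge1:S_j\ge1/m\}$. We claim that

$$T/m\le\sqrt2\,r,\qquad v(T)/m\le2r^2,\qquad b(T)\le\sqrt2\,r.\tag{2}$$

Fix $x>0$, and put $a=\mathbb P(e<x)$ and $s^2=m^{-1}\mathbb E[\mathbf 1\{e\ge x\}/e]$. Split $N=N'+N''$, where $N'=N\mathbf 1\{e<x\}$. By Lemma 3.1,

$$\mathbb P(e=0)+\mathbb EN'=a,\qquad \mathbb E(N'')^2\le2ms^2.$$

If $T\ge1$, Markov's inequality gives $1/m\le S_T\le a/T+2ms^2/T^2$. Thus $T/m\le a+\sqrt2s$, which also holds when $T=0$. Next,

$$v(T)/m\le aT/m+2s^2\le2(a+s)^2.$$

Since $S_{T+1}<1/m$, Cauchy–Schwarz gives

$$b(T)\le a+\mathbb E[N''\mathbf 1\{N>T\}]\le a+\sqrt2s.$$

Taking the infimum over $x$ proves (2).

**Step 2: Variance at the random cutoff.** We have $\mathbb P(\hat T\ge j)\le mS_j$. For $j>T$, monotonicity of $S_j$ gives $jS_j\le T/m+b(T)$. Therefore

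$$\frac{\mathbb Ev(\hat T)}m\le\frac{v(T)}m+2\sum_{j>T}jS_j^2\le\frac{v(T)}m+2\Big(\frac Tm+b(T)\Big)b(T)\le10r^2.$$

Similarly, $\mathbb E\hat T/m\le T/m+b(T)\le3r$.

**Step 3: Bias at the random cutoff.** We have $b(\hat T)\le b(T)+\sum_{j\le T}S_j\mathbf 1\{\hat T<j\}$. Since $u(1-u)^m\le1/(2m)$ on $[0,1]$, the second moment of the last sum is

$$\sum_{i,j\le T}S_{i\vee j}\,S_{i\wedge j}(1-S_{i\wedge j})^m\le\frac{v(T)}{2m}\le r^2.$$

Hence $\mathbb Eb(\hat T)^2\le(1+\sqrt2)^2r^2\le6r^2$. Together with Step 2, this gives $\mathbb E(\hat\mu_w-\mu_w)^2\le4r^2$.

For $n\ge8$ we have $n/m\le6$, so $r\le\sqrt6\rho_{w,n}$. Adding the two arms bounds the root MSE by $2\sqrt6\rho_n\le5\rho_n$.

**Step 4: The interval.** On the second sample let $G_i=(N_i\wedge\hat T)Y_i$ and $G_i'=(N_i\wedge\hat T)(1-Y_i)$. Given $\hat T$, their means are at most $\mu_w$ and $1-\mu_w$. By Fact A.3, the interval

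$$\big[\ell_{\alpha/4}(G),\ 1-\ell_{\alpha/4}(G')\big]$$

covers $\mu_w$ with probability at least $1-\alpha/2$. Put $\Lambda=\log(8/\alpha)$. The conditional mean of $1-\bar G-\bar G'$ is $b(\hat T)$, so the expected length is at most

$$\mathbb Eb(\hat T)+(1+2\sqrt{2\Lambda})\sqrt{\mathbb Ev(\hat T)/m}+\frac{14\Lambda\,\mathbb E\hat T}{3(m-1)}=O(\Lambda r).$$

The set of differences between points of the two arm intervals is the required interval for $\tau$. □

### B.3 Proof of Theorem 3.3

Choose $w$ with $\rho_{w,n}\ge\rho_n/2$ and write $e=e_w$. We perturb the outcomes of bundles that participants dislike.

**Step 1: A perturbation for the opening pair.** We first find $c\in(0,1]$ such that $h_0=\min(1,c/e)$ satisfies

$$\mathbb E[eh_0^2]\le1/n,\qquad \mathbb Eh_0\ge\rho_{w,n}/2.\tag{3}$$

If $\mathbb Ee\le1/n$, take $c=1$ and use $\rho_{w,n}\le1$. Otherwise, by continuity, choose $c$ with $\mathbb E[eh_0^2]=1/n$. Let $J=\mathbb E[\mathbf 1\{e\ge c\}/e]$. Then $\mathbb Eh_0=\mathbb P(e<c)+cJ$. Since $eh_0\le c$, we also have $1/n\le c\,\mathbb Eh_0$. Hence $\sqrt{J/n}\le\sqrt{cJ\,\mathbb Eh_0}\le\mathbb Eh_0$, and (3) follows.

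**Step 2: Compressing the perturbation.** A mechanism can offer further versions, so $h_0$ must be modified. Fix $\theta$ and let $F$ be the distribution function of $U_w(Z_w)$. For an independent uniform variable $\xi$, define

$$R(z,\xi)=F(s-)+\xi\,(F(s)-F(s-)),\qquad s=U_w(z).$$

The rank $R(Z_w,\xi)$ is uniform, and $F^{-1}(R(Z_w,\xi))=U_w(Z_w)$ almost surely.

The function $h_0$ is a nonincreasing function of the utility level. For $0<u<1$, let $H(u)$ be its value at level $F^{-1}(u)$. Put $H(0)=1$ and $H(u)=0$ for $u\ge1$. Define

$$h(\theta,z)=\mathbb E_\xi H(2R(z,\xi)).$$

Then $h\in[0,1]$ is nonincreasing in $U_w(z)$. Moreover, $h(\theta,Z_w)\le h_0$ almost surely, and $\mathbb Eh=\frac12\mathbb Eh_0$.

**Step 3: Information available to a voluntary mechanism.** Fix $\theta$ and the opening rival $(1-w,Z_{1-w})$. Let $u_*$ be the probability that a random version of arm $w$ fails to beat it at bonus $p_w$.

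Suppose that $(w,z)$ is consumed. Voluntariness gives $U_w(z)\ge U_w(Z_w)$. It also implies that $(w,z)$ beats the rival at the posted bonus, and hence at $p_w$. There are two cases.

- If $(w,Z_w)$ beats the rival at $p_w$, we use $h(\theta,z)\le h(\theta,Z_w)$. This case contributes at most $\int_{u_*}^1H^2$ to the expected square.
- The other case has probability $u_*$. Since $(w,z)$ beats the rival, $F(U_w(z)-)\ge u_*$, and so $h(\theta,z)\le H(2u_*)$. This case contributes at most $u_*H(2u_*)^2\le\int_{u_*}^{2u_*}H^2\le\int_{u_*}^1H^2$.

The integral $\int_{u_*}^1H^2$ is the conditional expectation of $h_0^2\,\mathbf 1\{(w,Z_w)\text{ beats the rival at }p_w\}$. Its average is therefore $\mathbb E[eh_0^2]$. Writing $(W_i,Z_i^*)$ for the bundle consumed by participant $i$, we obtain, whatever the past,

$$\mathbb E\big[\mathbf 1\{W_i=w\}\,h(\theta_i,Z_i^*)^2\big]\le2/n.$$

**Step 4: Testing.** Compare Bernoulli$(\frac12)$ outcomes everywhere with the law that changes arm $w$ to Bernoulli$(\frac12+h/4)$. By Step 3 and Fact A.1, the divergence is at most $1/2$. The targets differ by

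$$\Delta=\mathbb Eh/4=\mathbb Eh_0/8\ge\rho_n/32.$$

Both $\Delta/\sqrt8$ and $0.4\Delta$ are at least $\rho_n/100$. □

### B.4 Proof of Corollary 3.4

Let $\gamma=\exp(\Gamma-L)$, so that $\eta=1/(1+\gamma)$. The Gumbel distribution function $G$ satisfies $G(s+a)=G(s)^{\exp(-a)}$. Hence $e_w\ge u^\gamma$ for a uniform variable $u$. For $0<x\le1$, this gives

$$\mathbb P(e_w<x)\le x^{1/\gamma},\qquad \mathbb E\frac{\mathbf 1\{e_w\ge x\}}{e_w}\le1+\int_1^{1/x}t^{-1/\gamma}dt.$$

Taking $x=n^{-(1-\eta)}$ and applying Theorem 3.2 gives the three upper bounds.

When $V_1-V_0=-\Gamma$, we have $e_1=u^\gamma$, so

$$\rho_{1,n}=\inf_{0<a\le1}\Big\{a+\Big(\frac1n\int_a^1u^{-\gamma}du\Big)^{1/2}\Big\}.$$

This has order $n^{-1/(1+\gamma)}$, $\sqrt{\log n/n}$ or $n^{-1/2}$ according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. Theorem 3.3 gives the lower bounds. □

### B.5 Proof of Theorem 4.1

Fix $\theta$. Draw a bundle by choosing an arm uniformly and then a version from its pool. Break ties within an arm by an auxiliary uniform variable $\xi$. Let $R(w,z,\xi)$ be the probability that such a draw ranks below $(w,z,\xi)$. The rank of a random draw is then uniform.

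The ranks $R_0,R_1$ of the opening pair are independent given $\theta$, and their distribution functions add up to $2u$. By the arithmetic-geometric mean inequality,

$$\mathbb P(R_0\vee R_1\le u\mid\theta)\le u^2.\tag{4}$$

Let $c=n^{-1/2}$, $\ell=\frac12\log n$ and $H(u)=\min(1,c/u)$. Set $h(\theta,w,z)=\mathbb E_\xi H(R(w,z,\xi))$. By voluntariness, its value at the consumed bundle is at most its value at the better opening bundle. Jensen's inequality and (4) give, whatever the past,

$$\mathbb E\,h(\theta_i,W_i,Z_i^*)^2\le\int_0^12uH(u)^2du=\frac{1+2\ell}n.$$

Let outcomes be Bernoulli$(\frac12+t(2w-1)h)$ for $|t|\le t_0<\frac12$. The target is $2t\int_0^1H=2c(1+\ell)t$. Only the outcome factors of the likelihood depend on $t$, and their scores are martingale differences. The total Fisher information is therefore at most $(1+2\ell)/(\frac14-t_0^2)$. By Fact A.2,

$$\mathcal R_n(\Pi)^2\ge\frac{4(1+\ell)^2/n}{(1+2\ell)/(\frac14-t_0^2)+\pi^2/t_0^2}.$$

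The right side does not depend on $\Pi$. With $t_0=\ell^{-1/4}$ and $n$ large, it equals $(1-o(1))\ell/(2n)$. □

### B.6 Proof of Theorem 4.3

The main step shows that the concurrent tests prevent the hidden propensity from being much smaller than a uniform variable. It uses the double counting of shadows familiar from Sperner's theorem.

**Lemma B.1.** *Under Assumption 4.2 there is $C=C(\kappa,K)$ such that, for $n\ge2$, $d\ge C\log n$, $x\ge0$ and both arms,*

$$\mathbb P(e_w\le x)\le\Big(1+C\sqrt{\log n/d}\Big)x+Cn^{-2}.$$

*Proof.* Put

$$d'=\lceil\kappa d\rceil,\qquad t=\sqrt{d'\log n},\qquad \varepsilon=12t/d',\qquad j=\lfloor|v_0|\rfloor+1.$$

Take $C$ large enough that $\varepsilon\le\kappa$. Call a type *good* if $j\le t$ and at least $d'$ of $|v_1|,\dots,|v_d|$ are at least $1$. For large $C$, the other types have probability at most

$$K\exp(-\kappa(t-1))+K\exp(-\kappa d)=O(n^{-2}).$$

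Fix a good type and $d'$ such coordinates. Let $a(z)$ count how many of them are set to the participant's preferred value. Let $V(z)=\sum_lz_lv_l$, and let $F$ be the distribution function of $V(Z)$ for uniform $Z$. By Hoeffding's inequality, $\mathbb P(a(Z)<d'/2-t)\le n^{-2}$.

From each $z$ with $a(z)=a\ge d'/2-t$, move to a point $z'$ by flipping a uniformly chosen set of $j$ of these $a$ preferred coordinates. This is possible because $j\le t\le d'/12$. Then $V(z')\le V(z)-j$. The sum of the transition probabilities into any one $z'$ is at most

$$\frac{\binom{d'-a+j}{j}}{\binom aj}\le\Big(\frac{d'/2+2t}{d'/2-2t}\Big)^j\le\exp(\varepsilon j),$$

where we used $(1+y)/(1-y)\le\exp(3y)$ for $0\le y\le1/2$. Summing over the starting points with $V(z)\le s$ gives

$$F(s)-n^{-2}\le\exp(\varepsilon j)\,F(s-j)\qquad\text{for all }s.$$

Since $j>|v_0|$, the bundle $(w,z)$ beats every rival with $V(z')\le V(z)-j$. Thus

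$$e_w(\theta,z)\ge\exp(-\varepsilon j)\big(F(V(z))-n^{-2}\big).$$

Because $\mathbb P(F(V(Z))\le u)\le u$, we get $\mathbb P(e_w\le x\mid\theta)\le\exp(\varepsilon j)x+n^{-2}$. Finally, Jensen's inequality gives $\mathbb E\exp(\varepsilon j)\le\exp(\varepsilon)K^{\varepsilon/\kappa}=1+O(\varepsilon)$. □

**Upper bound.** By Lemma 3.1, each arm contributes at most $k$ questions in expectation. By Lemmas 3.1 and B.1, the bias of (1) is at most

$$\tfrac12\sum_w\mathbb E(1-e_w)^T=O(1/T+n^{-2})=O(n^{-1/2}).$$

Given the type and the chosen bundle, a round length is a geometric variable truncated at $T$. Its mean and standard deviation are both at most $\min(T,1/e_w)$, since truncation does not increase the variance. Arm $w$ is chosen with conditional probability $e_w$. Each summand in (1) therefore has second moment at most

$$\frac{1+1/k}4\sum_w\mathbb E\big[e_w\min(T,1/e_w)^2\big]\le\frac{1+1/k}4\sum_w\mathbb E\min(T,1/e_w).$$

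By Lemma B.1,

$$\mathbb E\min(T,1/e_w)\le1+\int_1^T\mathbb P(e_w\le1/s)\,ds\le\Big(1+C\sqrt{\log n/d}\Big)\frac{\log n}2+O(1).$$

This proves the MSE bound. Letting $k\to\infty$ and applying Theorem 4.1 gives the exact asymptotic risk.

**Lower bound in $d$.** A participant's lowest-ranked bundle beats no bundle of the other arm. Hence $\mathbb P(e_0=0)+\mathbb P(e_1=0)\ge2^{-d}$. It follows that $\rho_n\ge2^{-d}$, and Theorem 3.3 applies. □

### B.7 Proof of Theorem 5.1

**Upper bound.** Implicit constants depend only on $A$. If $Q<8$, use $\hat\tau=0$. If $Q>\sqrt n$, replace $Q$ by $\lfloor\sqrt n\rfloor$, which does not change the order of the claimed rate. So assume $8\le Q\le\sqrt n$, and put

$$M=\max\Big\{1,\Big\lfloor\tfrac19\min\{Q,\log(2+n/Q^2)\}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac{Q-2}{2M}\Big\rfloor\ge\frac Q{4M}.$$

*Step 1: A polynomial.* Let $\mathsf T_M$ be the Chebyshev polynomial and define

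$$J(y)=\Big(\frac{1-\mathsf T_M(1-2y)}{2M^2y}\Big)^2=1-\sum_{j=1}^{2M-2}c_jy^j.$$

For $y=\sin^2\varphi$, this equals $(\sin M\varphi/(M\sin\varphi))^4$. Thus $J(0)=1$ and $0\le J(y)\le\min\{1,(M^2y)^{-2}\}$ on $[0,1]$. All zeros of $J$ lie in $(0,1]$, so its coefficients alternate in sign. Hence $\sum_j|c_j|\le J(-1)\le36^M$.

*Step 2: Weights.* Compare the chosen bundle with $2M$ blocks of $T$ fresh rivals each, numbered from $0$. This shows at most $Q$ bundles. Block $0$ determines $N\wedge T$. Let $B_i$ indicate at least one win in block $i$. Use estimator (1) with

$$\Omega=(N\wedge T)\Big[1+(1-B_1)\sum_{j=1}^{2M-2}c_j\prod_{i=2}^jB_i\Big].$$

Put $y=1-(1-e_w)^T$. By Lemma 3.1 and independence of the blocks,

$$\mathbb E[\mathbf 1\{W=w\}\Omega\mid\theta,Z_w]=y+(1-y)(1-J(y))=1-(1-y)J(y).$$

*Step 3: Bias and variance.* Integrating over level sets shows that every nonincreasing $\phi:[0,1]\to[0,1]$ satisfies

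$$\mathbb E\phi(e_w)\le A\Big(\frac1n+\int_0^1\phi\Big).\tag{5}$$

With $s=Te_w$, we have $1-y\le\exp(-s)$ and $y\ge s/(1+s)$. By (5), the bias is at most a constant times

$$\frac1n+\frac1T\int_0^\infty\exp(-s)\min\Big\{1,\frac{(1+s)^2}{M^4s^2}\Big\}ds\lesssim\frac1n+\frac1{QM}.$$

By Lemma 3.1 and (5),

$$\mathbb E[\mathbf 1\{W=w\}\Omega^2]\le2\,\mathbb E\min(T,2/e_w)+2\cdot36^{2M}\,T\,\mathbb E(1-e_w)^T\lesssim\log n+36^{2M}.$$

Finally, $M^236^{2M}\le\exp(9M)\lesssim n/Q^2$. The MSE is therefore of order at most $\log n/n+(QM)^{-2}$, as required.

**Lower bound.** Let the $2D$ bundle utilities of each participant be i.i.d. uniform on $[0,1]$. Then $De_w$ is uniform on $\{0,\dots,D\}$, so $\mathbb P(e_w\le x)\le x+1/D$. This population belongs to $\mathcal C_n(2)$. Theorem 4.1 gives the first term of the rate, which dominates when $Q>n$. Assume now that $Q\le n$.

*Step 1: A perturbation with vanishing moments.* Redefine

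$$M=\min\{Q,\lceil\log_2(2+n/Q^2)\rceil\},\qquad a=\frac M{12Q},\qquad h(u)=k_M(u/a)\,\mathbf 1\{u\le a\}.$$

By Fact A.4, $|h|\le1$, $\int h=a/(M+1)^2$, and $\int u^lh(u)\,du=0$ for $1\le l\le M$. Compare Bernoulli$(\frac12)$ outcomes with Bernoulli$(\frac12+(2w-1)h(U_w(z))/4)$ outcomes. The targets differ by

$$\Delta=\frac a{2(M+1)^2}\ge\frac1{96QM}.$$

*Step 2: What a ranking reveals.* Add unseen bundles until exactly $Q$ distinct bundles have been shown, and reveal their full ranking. This can only help the estimator. In order of presentation, their utilities are i.i.d. uniform, even under adaptive selection. The order statistics are independent of the ranking, the past and the mechanism's randomization.

Suppose that $j$ of these bundles rank below the consumed one. Given the observed history, its utility is Beta$(j+1,Q-j)$. The conditional mean of $h$ is therefore

$$s_j=Q\sum_{l=j}^{Q-1}(-1)^{l-j}\binom{Q-1}l\binom lj\int u^lh(u)\,du.$$

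Voluntariness forces $j\ge1$. It also requires both opening bundles to be among the lowest $j+1$. That event has probability $\binom{j+1}2/\binom Q2\le((j+1)/Q)^2$. By Fact A.1, the divergence is at most

$$\frac n{4Q^2}\Big(\sum_{j\ge1}(j+1)|s_j|\Big)^2.\tag{6}$$

*Step 3: Bounding the divergence.* For $j\ge1$, only terms with $l>M$ contribute to $s_j$. If $M=Q$, then (6) is zero. Otherwise $2^M\ge n/Q^2$. We use $|\int u^lh|\le a^{l+1}/(l+1)$, $\sum_j(j+1)\binom lj\le(l+1)2^l$ and $l!\ge(l/3)^l$ to obtain

$$\sum_{j\ge1}(j+1)|s_j|\le Qa\sum_{l>M}\frac{(2Qa)^l}{l!}\le\frac M{12}\sum_{l>M}2^{-l}=\frac{M2^{-M}}{12}.$$

Thus (6) is at most $M^22^{-M}/576\le1/2$. Fact A.1 gives a root MSE of at least $\Delta/\sqrt8$, which has the order of the second term of the rate. □
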